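\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE\bf The Worst-Case Memory Cost of Long-Term IMU
Preintegration with an Unknown Gyro Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preintegration replaces the record of an inertial measurement unit (IMU) with a summary from which orientation, velocity and position can be recomputed. If the gyro bias is known, a summary of fixed size is exact for every duration. We determine the size required, up to absolute constant factors, when the gyro bias is constant but only known to lie in a ball. The guarantee is worst case over continuous-time records with bounded acceleration, whose angular rate is allowed to reach the radius of that ball. Let $L$ be the duration times this radius, let $\eps\le\min(1,L^2)/10$ be the accuracy in normalized units, and let $\lambda=\log((1+L)/\eps)$. For $L\ge\lambda$, a continuous encoder needs $\Theta(L\lambda^2)$ real numbers and an arbitrary encoder needs $\Theta(L\lambda^3)$ bits. At fixed accuracy, the memory thus grows strictly faster than the duration. We also give matching bounds for $L<\lambda$. The lower bounds persist for sufficiently finely sampled records, and piecewise polynomial bias correction attains them.
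\end{abstract}

Preintegration \cite{lupton,forster} lets a smoother discard the inertial measurements between two key frames. Barrau and Bonnabel \cite{bb} explained it by the group affine structure of the navigation equations on $SE_2(3)$, and extended it exactly to a rotating Earth. They also pointed out, crediting \cite{martinelli}, that accelerometer bias can be handled exactly. For gyro bias they proposed a first-order correction in exponential coordinates. They found its gain over \cite{forster} to be slight, and suggested that it could matter for long-term preintegration.

Related work has refined the integration formulas \cite{eckenhoff}, the uncertainty model \cite{brossard} and the underlying group \cite{delama}, while keeping a first-order bias update. This leaves open how much could be gained from a better group, a higher order, or an entirely different summary. One might hope for a summary that is much smaller than the duration it covers. Failing that, one might expect a fixed amount of memory per unit of time to suffice. We show that both are impossible in the worst case. In the setting of the abstract, with constant biases and $\eps\le\min(1,L^2)/10$, we obtain the following.
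\begin{itemize}
\item For $L\ge\lambda$, every scheme with a continuous encoder stores at least $cL\lambda^2$ numbers, and every scheme stores at least $cL\lambda^3$ bits. At fixed accuracy these are of order $L\log^2L$ and $L\log^3L$.
\item These orders are attained by polynomials of degree of order $\lambda$ in the bias, on windows of length of order $\lambda$.
\item The matching bounds extend to all horizons, with absolute constants. They locate the transition between short-term and long-term behavior at $L\approx\lambda$.
\end{itemize}
The lower bounds use only the velocity output and one fixed gyro signal, and they hold at a sampling rate polynomial in $\lambda$ when $L\ge1$. We also obtain them for the orientation alone, when $L\ge1$, $\eps\le(20L)^{-4}$ and rates of twice the bias radius are allowed.

We know of no earlier quantitative lower bound for this problem. The closest mathematical work is of two kinds. Ensemble control of the Bloch equation \cite{khaneja,bcr} studies which parameter-dependent rotations a single input can produce, but not the memory needed to describe them. Entropy and widths of analytic functions are classical \cite{kt,bn}, but those results concern full balls of analytic functions, and their lower bounds do not transfer to the functions an IMU can produce. Our task is to show that this much smaller set is rich enough. The construction for one window is in the spirit of the non-pluripolar curves of \cite{df}, where a one-dimensional object carries the analytic complexity of several variables. To convert richness into memory we use the Borsuk--Ulam theorem, as in \cite{dhm}, and volume counting, as in \cite{kt}.

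Section \ref{sec1} states the result and Section \ref{sec2} proves the upper bounds. Section \ref{sec3} builds a window of length at most $k$ with $k^3/2$ independent responses. Section \ref{sec4} shows that, up to a constant factor, the contributions of many such windows add up. Section \ref{sec5} derives the lower bounds.

\section{Preintegration as a compression problem}\label{sec1}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm of a matrix, $\norm{\cdot}_F$ for its Frobenius norm, and $v_\times$ for the matrix of the cross product with $v$. The standard basis of $\RR^3$ is $e_1,e_2,e_3$.

\subsection{Biased Preintegrated Factors}

Subtract the nominal biases from the measurements. Suppose that the residual gyro bias has norm at most $b_{\max}$, and that the accelerometer signal and its residual bias have norm at most $a_{\max}$. Choose units of time and length in which both bounds equal $1$. A duration $T$ then becomes $L=b_{\max}T$.

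A \emph{record} is a piecewise continuous pair $u=(\omega,a)$ on $[0,L]$ with $|\omega|\le W$ and $|a|\le1$, where $W\in[1,\infty]$ is given. For a constant gyro bias $b$ and a constant accelerometer bias $\beta$, both in the closed unit ball, the preintegrated factor $\Upsilon(u;b,\beta)=(R_L,V_L,X_L)$ is defined by
\begin{equation}\label{ode}
\dot R=R(\omega-b)_\times,\qquad \dot V=R(a-\beta),\qquad \dot X=V,
\end{equation}
with initial value $(I,0,0)$.

\begin{dfn}[Preintegration scheme]
A scheme of accuracy $\eps$ consists of an encoder $u\mapsto E(u)$ and an arbitrary decoder. For every record and all $|b|,|\beta|\le1$, the decoder must return each of $R_L,V_L,X_L$ within $\eps$ from $(E(u),b,\beta)$.

We let $N(L,\eps)$ be the least $N$ for which $E$ can be a map into $\RR^N$ that is continuous for the uniform norm on records. We let $H(L,\eps)$ be the least $H$ for which $E$ can be an arbitrary map into $\{0,1\}^H$.
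\end{dfn}

Continuity prevents one real number from hiding many others in its digits. It holds for stored increments, bias Jacobians of any order, and continuous changes of their coordinates.

\begin{rem}
The exact flat and rotating Earth formulas of \cite[Propositions 2 and 3]{bb} use this same factor. With Earth rate $\Omega$, they give each of the final quantities $R$, $V+\Omega_\times X$ and $X$ by rotating the corresponding component of $\Upsilon$ and adding a term that does not depend on the record. Errors in these quantities therefore have the same norms as errors in $\Upsilon$.
\end{rem}

\subsection{The Optimal Size}

With $\log_+=\max(0,\log)$, define
\begin{equation}\label{psi}
\lambda=\log\frac{1+L}{\eps},\qquad
\kappa=\frac{\lambda}{1+\log_+(\lambda/L)},\qquad
\Psi=\max\Big(1,\frac L\lambda\Big)\kappa^3 .
\end{equation}
Thus $\Psi=L\lambda^2$ when $L\ge\lambda$, and $\Psi=(\lambda/\log(e\lambda/L))^3$ when $L\le\lambda$.

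\begin{prop}[Main result]\label{main}
Let $L>0$, $W\ge1$ and $0<\eps\le\min(1,L^2)/10$. Then
\begin{equation}\label{law}
\boxed{\,c\Psi\le N(L,\eps)\le C\Psi,\qquad
c\lambda\Psi\le H(L,\eps)\le C\lambda\Psi.\,}
\end{equation}
The lower bounds remain true under all of the following relaxations together.
\begin{enumerate}
\item[(a)] The bias $\beta$ is zero, and only $V_L$ is required, with tolerance $\eps(1+L)^{1/4}$.
\item[(b)] Records are constant on the cells of a uniform grid, with any prescribed period $\Delta t\le\min(1,L)\lambda^{-C}$.
\item[(c)] The signal $\omega$ is fixed and known to the decoder. It is a suitable signal with $|\omega|\le1$, depending only on $L$, $\eps$ and $\Delta t$.
\end{enumerate}
\end{prop}

Some restriction on $\Delta t$ is necessary, since a sampled record is its own summary, of size $6\lceil L/\Delta t\rceil$.

We will use the inequalities $\lambda>2$ and $2/3\le\kappa\le\lambda$. The lower bound on $\kappa$ follows from $1+\log\lambda\le\lambda$ and $\log_+(1/L)\le\lambda/2$.

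\section{Piecewise polynomial bias correction}\label{sec2}

\subsection{Derivatives of a Rotation}

We first recall the standard Dyson series estimate.

\begin{prop}\label{dyson}
Let $\dot R=R(p(t)+zq(t))_\times$ and $R_0=I$, with $z$ real. Then
$\norm{\partial_z^jR_t}\le\big(\int_0^t|q|\big)^j$ for all $j\ge0$.
\end{prop}

\paragraph{Proof}
Variation of constants gives, for $j\ge1$,
\begin{equation}\label{voc}
\partial_z^jR_t=j\int_0^t(\partial_z^{j-1}R_s)\,q(s)_\times R_s^TR_t\,ds .
\end{equation}
Rotations have norm one, so the bound follows by induction. $\blacksquare$

\medskip
Take $q=-b$. For $t\le\ell$ and $|b|\le1$, the Taylor polynomial $R_t^{<k}(b)$ of total degree less than $k$ then satisfies
\begin{equation}\label{taylor}
\norm{R_t(b)-R_t^{<k}(b)}\le \ell^k/k!\le(e\ell/k)^k .
\end{equation}

\subsection{Proof of the Upper Bounds}

Cut $[0,L]$ into $M=\lceil L/\lambda\rceil$ windows of length $\ell=L/M$, and let $k=\lceil8\kappa\rceil$. The factor $(R^j,V^j,X^j)$ of window $j$ is affine in $\beta$. Store its Taylor coefficients in $b$ of degree less than $k$. This takes at most $CMk^3\le C\Psi$ numbers.

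The coefficient $R_\alpha$ of $b^\alpha$ in the orientation solves
\begin{equation}\label{rec}
\dot R_\alpha=R_\alpha\omega_\times-\sum_{i:\,\alpha_i>0}R_{\alpha-e_i}(e_i)_\times .
\end{equation}
The other coefficients follow by integration. Hence the encoder is continuous, and it can be computed in one pass over the record.

Put $y=\lambda/\kappa$. Since $\ell\le\min(L,\lambda)=\lambda e^{1-y}$, we have
\[
\frac{k}{e\ell}\ge\frac{8e^{y-2}}{y}\ge e^{y/2},
\qquad\text{so}\qquad (e\ell/k)^k\le e^{-4\lambda}.
\]
With $\delta=e^{-3\lambda}$, the errors on $R^j,V^j,X^j$ are therefore at most half of $\delta$, $2\ell\delta$ and $\ell^2\delta$ respectively.

We reserve the other half for rounding. By \eqref{rec}, $\norm{R_\alpha}\le(3\ell)^{|\alpha|}/|\alpha|!$, where $|\alpha|$ is the total degree. So every stored number has absolute value at most $e^{C\lambda}$. Also $\ell^2\ge\min(1,L^2)\ge e^{-\lambda}$, and a window has at most $C\lambda^3$ coefficients. Rounding to multiples of $e^{-C\lambda}$ is thus sufficient, and costs at most $C\lambda$ bits per number.

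The decoder substitutes the polynomials into the exact identities
\begin{gather*}
R_L=R^1\cdots R^M,\qquad V_L=\sum_jR^1\cdots R^{j-1}V^j,\\
X_L=\sum_jR^1\cdots R^{j-1}\big(X^j+(M-j)\ell V^j\big).
\end{gather*}
We have $M\le1+L$ and $M\delta\le1$. Each approximate product of rotations therefore has error at most $2M\delta$ and norm at most $3$. Using $|V^j|\le2\ell$ and $|X^j|\le\ell^2$, the three final errors are at most $2M\delta$, $10ML\delta$ and $10ML^2\delta$. Each is at most $10(1+L)^3\delta=10\eps^3\le\eps$. $\blacksquare$

\section{A window with many independent responses}\label{sec3}

From now on $\beta=0$. Let $\cB=[-10^{-2},10^{-2}]^3$, let $\mu$ be the product of the three arcsine probability measures on its sides, and let $\cH=L^2(\mu;\RR^3)$. Once $\omega$ is fixed, the final velocity
\[
b\longmapsto\int R_s(b)\,a(s)\,ds
\]
is an element of $\cH$ that depends \emph{linearly} on $a$. We call it the \emph{response} of $a$.

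Fix $k=2^m$ with $m\ge1$, and a length $0<\ell\le k$. Set
\begin{gather*}
\Xi=(2k/\ell)^k,\qquad K=k^3,\qquad d=K/2,\\
Q=10^4,\qquad n=3m+1,\qquad t_s=\ell Q^{-s},\qquad \eta=t_n\le1 .
\end{gather*}
We can afford to lose any fixed power of $\Xi$. Since $\Xi\ge2^k$, $n\le2k$ and $n^2\le16k$, the quantities $C^k$, $k^C$ and $\eta^{-n}$ are all bounded by such powers.

\subsection{Frequencies in a Cantor Set}

For $i=1,2,3$, define the $k$-point set
\[
\Lambda_i=\Big\{\sum_{j=0}^{m-1}\alpha_jt_{3j+i}:\ \alpha_j\in\{0,1\}\Big\}.
\]
For $x\in\Lambda_1\times\Lambda_2\times\Lambda_3$, put
\[
g_x(b)=\prod_{i=1}^3\cos\big(x_i\,|e_i-b|\big).
\]
These frequencies are clustered enough for a short path to visit them all. The next result shows that they can still be told apart.

\begin{prop}\label{cantor}
For all $y\in\RR^K$, we have $\norm{\sum_xy_xg_x}_{L^2(\mu)}\ge\Xi^{-C}|y|$.
\end{prop}

\paragraph{Proof}
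The map $b\mapsto(|e_i-b|)_{i\le3}$ has differential $-I$ at zero, and the density of $\mu$ is bounded below. So there is a fixed interval $J$ around $1$ such that the norm in question is at least
\begin{equation}\label{flat}
c\,\Big\lVert\sum_xy_x\prod_i\cos(x_ir_i)\Big\rVert_{L^2(J^3)} .
\end{equation}
We construct dual functions in one variable. Let $\Lambda$ be one of the $\Lambda_i$, and let $\xi\in\Lambda$. Exactly $k2^{-j-1}$ points of $\Lambda$ first differ from $\xi$ at digit $j$. Each is at distance at least $(\ell/2)Q^{-3(j+1)}$ from $\xi$. Hence
\begin{equation}\label{vander}
\prod_{\nu\in\Lambda\setminus\{\xi\}}|\xi-\nu|\ge(\ell/2)^{k-1}Q^{-6k}.
\end{equation}
The same bound holds for $\prod_{\nu\in\Lambda\setminus\{0\}}|\xi+\nu|$, by $|\xi+\nu|\ge\nu$ and \eqref{vander} at the point $0$.

Convolve $2k+2$ uniform probability densities of width $|J|/(2k+2)$, and translate the result. This gives a $C^{2k}$ function $\chi$ supported in $J$, with integral one and $|\chi^{(j)}|\le(Ck)^{j+1}$ for $j\le2k$. Define
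\[
\psi_\xi(r)=\Bigg[\prod_{\nu\in(\Lambda\cup-\Lambda)\setminus\{\xi\}}
\frac{\ii\partial_r-\nu}{\xi-\nu}\Bigg]\big(\chi(r)e^{-\ii\xi r}\big).
\]
Integration by parts gives $\int\psi_\xi(r)e^{\ii\nu r}dr=\mathbf 1_{\nu=\xi}$ for $\nu\in\Lambda\cup-\Lambda$. For $\nu\in\Lambda$, the integral of $\psi_\xi$ against $\cos(\nu r)$ is thus zero if $\nu\ne\xi$, and is $1/2$ or $1$ if $\nu=\xi$.

The product has $2k-2$ factors, and $|\xi-\nu|\le k$ in each. Therefore
\[
|\psi_\xi|\le Ck\,(Ck/\ell)^{2k-2}Q^{12k}\le\Xi^C .
\]
Testing against $\prod_i\psi_{x_i}(r_i)$ shows that \eqref{flat} is at least $\Xi^{-C}|y_x|$ for every $x$. Finally, $\max_x|y_x|\ge|y|/\sqrt K$. $\blacksquare$

\subsection{Realization by a Motion with Bounded Rate}

\begin{prop}[One window]\label{window}
There are a gyro signal with $|\omega|\le1$, of duration at most $\ell$, and accelerometer signals $a_1,\dots,a_d$ bounded by $\Xi^C$, whose responses $\varphi_1,\dots,\varphi_d$ are orthonormal in $\cH$ and satisfy
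\begin{equation}\label{christoffel}
\sum_{p=1}^d|\varphi_p(b)|^2\le Cd\qquad(b\in\cB).
\end{equation}
All these signals are piecewise constant. Their switching times and their duration are multiples of $\ell/P$, where $P\le k^C$ is an integer multiple of $k$ that depends only on $k$.
\end{prop}

We would like to visit the frequencies along a tree, backtracking after each branch. An IMU cannot do this, because its bias keeps acting in the same direction. We therefore allow negative durations at first, and then remove them by extrapolating a determinant.

\paragraph{Proof}
\emph{Step 1: a formal motion.}
A \emph{step} is a triple $(\theta,\tau,\rho)\in\RR^3\times\RR\times(0,\infty)$ with $|\theta|,|\tau|\le\rho$. We call $\rho$ its weight. For a real parameter $z$, its matrix is
\begin{equation}\label{step}
\exp\big((\theta-(\tau+z\rho)b)_\times\big).
\end{equation}
At $z=0$, the opposite step $(-\theta,-\tau,\rho)$ has the inverse matrix. For $z\in[2,3]$, a step is a true motion. Its duration $\tau+z\rho$ lies in $[\rho,4\rho]$, and its constant gyro signal $\theta/(\tau+z\rho)$ has norm at most one.

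Let $\mathcal G$ be the list consisting of $I$ and the $36$ products
\[
\exp(\pm\eta(e_p)_\times)\exp(\pm\eta(e_{p'})_\times).
\]
At $z=0$, each is realized by at most two steps of the form $(\pm\eta e_p,0,\eta)$. For $1\le s\le n$, let $i\in\{1,2,3\}$ be congruent to $s$ modulo $3$, and put
\[
A_s(b)=\exp\big(t_s(e_i-b)_\times\big).
\]
This is the matrix at $z=0$ of the step $(t_se_i,t_s,t_s)$.

Take a tree of depth $n$ in which each internal vertex has $74$ children, labeled by $(h,\alpha)\in\mathcal G\times\{0,1\}$. Traverse it depth first, as follows.
\begin{itemize}
\item When descending an edge of level $s$, perform the steps for $hA_s^\alpha$.
\item When climbing that edge, perform the opposite steps in reverse order.
\item At each leaf, insert a \emph{probe}, that is, an interval of duration $\eta$ on which $\omega=0$. The probe does not depend on $z$. Follow it with the step $(0,-\eta,\eta)$.
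\end{itemize}
The weights and probe durations sum to at most
\begin{equation}\label{budget}
8\ell\sum_{s\ge1}(74/Q)^s\le\ell/4 .
\end{equation}
For $z\in[2,3]$, we thus have a true motion of duration at most $\ell$.

Let $G(b)=\int_0^\eta\exp(-tb_\times)dt$. For a leaf $v$, let $F_v(b;z)$ be the product of all the matrices preceding its probe, applied to $G(b)e_1$. When $z\in[2,3]$, this is the response of the signal that equals $e_1$ on the probe and vanishes elsewhere. Apply Proposition \ref{dyson}, running each matrix factor for one unit of time. By \eqref{budget}, for all real $z$ and $b\in\cB$,
\begin{equation}\label{Fder}
|\partial_z^jF_v(b;z)|\le\ell^j\qquad(j\ge0).
\end{equation}

\emph{Step 2: the span at $z=0$.}
At $z=0$, all completed branches cancel. The leaf with labels $(h_s,\alpha_s)_{s\le n}$ therefore has
\begin{equation}\label{word}
F_v(\cdot\,;0)=h_1A_1^{\alpha_1}\cdots h_nA_n^{\alpha_n}Ge_1 .
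\end{equation}
We have the identities
\begin{gather*}
(e_p)_\times=\frac{\exp(\eta(e_p)_\times)-\exp(-\eta(e_p)_\times)}{2\sin\eta},\\
e_{p'}e_p^T=(e_p)_\times(e_{p'})_\times+\mathbf 1_{p=p'}I .
\end{gather*}
So every matrix unit is a linear combination of $\mathcal G$, with coefficients whose absolute values sum to at most $3\eta^{-2}$.

Expression \eqref{word} is multilinear in the $h_s$, so we may replace each of them with a matrix unit. Take $\alpha_n=0$ and use, in order,
\[
e_1e_{p_1}^T,\quad e_{p'_1}e_{p_2}^T,\quad\dots,\quad e_{p'_{n-1}}e_1^T .
\]
It follows that every function
\begin{equation}\label{entries}
\Big(\prod_{s=1}^{3m}(A_s^{\alpha_s})_{p_sp'_s}\Big)G_{11}\,e_1
\end{equation}
is a combination of the $F_v(\cdot\,;0)$, with absolute coefficient sum at most $(3\eta^{-2})^n\le\Xi^C$.

The entries in \eqref{entries} are scalars, so we can group them by axis. If $x_i=\sum_j\alpha_{3j+i}t_{3j+i}$, then
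\[
\cos(x_i|e_i-b|)=\frac12\Big(\operatorname{tr}\prod_{j=0}^{m-1}A_{3j+i}^{\alpha_{3j+i}}-1\Big).
\]
The trace is a sum of $3^m$ products of entries. The constant $1$ is also such a product, with all exponents zero. Hence $g_xG_{11}e_1$ is a combination of the functions \eqref{entries}, with absolute coefficient sum at most $3^{3m}$.

After a common normalization, we obtain real numbers $c_{xv}$ with $\sum_v|c_{xv}|\le1$, and a number $\gamma\ge\Xi^{-C}$, such that
\[
f_x(\cdot\,;z):=\sum_vc_{xv}F_v(\cdot\,;z)
\qquad\text{satisfies}\qquad f_x(\cdot\,;0)=\gamma g_xG_{11}e_1 .
\]
Let $D(z)$ be the Gram determinant in $\cH$ of these $K$ functions. On $\cB$ we have $G_{11}\ge\int_0^\eta\cos(t|b|)dt\ge\eta/2$. Proposition \ref{cantor} now gives
\begin{equation}\label{D0}
D(0)\ge\Xi^{-C_1K}
\end{equation}
for an absolute constant $C_1$.

\emph{Step 3: removing negative durations.}
The determinant $D$ is the inner product of $\bigwedge_xf_x$ with itself. The Leibniz rule, Hadamard's inequality and \eqref{Fder} give
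\[
|D^{(j)}(z)|\le(2K\ell)^j\qquad(z\in\RR).
\]
Fix an integer $C_2\ge\max(33,C_1+1)$, and put $q=C_2Kk$. Interpolate $D$ at the $q$ nodes $z_\nu=2+\nu/q$, $1\le\nu\le q$. The Lagrange remainder at $0$ is at most
\[
\frac{(6K\ell)^q}{q!}\le\Big(\frac{6e\ell}{C_2k}\Big)^q
\le\Big(\frac{\ell}{2k}\Big)^q=\Xi^{-C_2K}\le\frac{D(0)}2 .
\]
The absolute values at $0$ of the Lagrange basis polynomials sum to at most
\[
\sum_{\nu=1}^q\frac{(3q)^{q-1}}{(\nu-1)!\,(q-\nu)!}
=\frac{(6q)^{q-1}}{(q-1)!}\le(6e)^q\le\Xi^{CK}.
\]
By \eqref{D0}, some node therefore satisfies $D(z_\nu)\ge\Xi^{-CK}$. We use the true motion at this node. All its durations are multiples of $\eta/q$, so we can take $P=qQ^n\le k^C$.

The Gram matrix at this node has trace at most $K=2d$. If $\zeta$ is its $d$-th largest eigenvalue, then $D(z_\nu)\le K^d\zeta^d$, and so $\zeta\ge\Xi^{-C}$. Its top $d$ eigenvectors give orthonormal combinations $\varphi_1,\dots,\varphi_d$ of the $f_x$. Each $f_x$ is the response of a signal bounded by one. Hence each $\varphi_p$ is the response of a signal bounded by $\sqrt{K/\zeta}\le\Xi^C$.

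\emph{Step 4: the pointwise bound.}
Let $f=\sum_py_p\varphi_p$ with $|y|=1$. This is again the response of a signal bounded by $\Xi^C$. For a sufficiently large absolute integer $C_3$, \eqref{taylor} shows that $f$ differs on $\cB$ from a polynomial of degree less than $C_3k$ by at most
\[
\ell\,\Xi^C\Big(\frac{e\ell}{C_3k}\Big)^{C_3k}\le\ell\,\Xi^{C-C_3}\le1 .
\]
That polynomial has norm at most $2$ in $\cH$. The orthonormal product Chebyshev polynomials are bounded by $\sqrt8$, and at most $(C_3k)^3$ of them occur in each component. By Cauchy--Schwarz, $|f(b)|^2\le Ck^3$.

For fixed $b$ and $i$, maximizing $e_i^Tf(b)$ over $y$ gives $\sum_p(e_i^T\varphi_p(b))^2\le Ck^3$. Summing over $i$ proves \eqref{christoffel}. $\blacksquare$

\begin{rem}
There are $k^3$ frequencies, but by \eqref{budget} the fine levels of the tree take very little time. Their separation costs only $Q^{-6k}$ in \eqref{vander}. A loss of $k^{-ck}$ at that point would not give the sharp long-term bound.
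\end{rem}

\section{Accumulation over a long horizon}\label{sec4}

The decoder only has to return the sum of the contributions of all windows. These contributions could overlap, so a lower bound for one window does not simply multiply. We separate them by inserting random turns.

\subsection{Random Turns Decorrelate Biases}

Assume $k/2\le\ell\le k$. A \emph{turn} is a constant gyro signal $w$ held for a time $j\ell/k$. Here $w$ is uniform on the four unit vertices of a regular tetrahedron centered at zero, and $j$ is independent of $w$ and uniform on $\{1,\dots,k\}$. The resulting rotation is
\[
Z(b)=\exp\big((j\ell/k)(w-b)_\times\big).
\]

\begin{prop}\label{gap}
Let $b,b'\in\cB$ and $s(b,b')=\min(1,k|b-b'|)$. The map $\cT Y=\EE[Z(b)YZ(b')^T]$ on real $3\times3$ matrices satisfies
\[
\norm{\cT Y}_F\le\big(1-c\,s(b,b')^2\big)\norm{Y}_F .
\]
\end{prop}

\paragraph{Proof}
We may assume $b\ne b'$. Fix $w$, put $r=|w-b|$ and $r'=|w-b'|$, and let $\cT_w$ be the average over $j$ alone. After complexification, the maps being averaged have a common orthonormal eigenbasis. The associated frequencies are $\nu=\sigma r+\sigma'r'$, with $\sigma,\sigma'\in\{0,\pm1\}$.

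The pair $\sigma=\sigma'=0$ corresponds to the matrix
\[
Y_w=(w-b)(w-b')^T/(rr'),
\]
which has Frobenius norm one. All other pairs satisfy $|r-r'|\le|\nu|<\pi$. Since $k=2^m$, the corresponding eigenvalue of $\cT_w$ has modulus
\[
\Big|\frac1k\sum_{j=1}^ke^{\ii j\ell\nu/k}\Big|
=\prod_{j=0}^{m-1}\big|\cos(2^{j-1}\ell|\nu|/k)\big| .
\]
The angles double at each factor. The first is at most $\pi/2$ and the last is at least $k|\nu|/8$. Either the last is at most $\pi/2$, or one of them lies in $(\pi/4,\pi/2]$. The modulus is thus at most $1-c\min(1,k|\nu|)^2$. For $\norm{Y}_F=1$, this gives
\begin{equation}\label{Tw}
\norm{\cT_wY}_F^2\le1-c\min(1,k|r-r'|)^2\big(1-\langle Y,Y_w\rangle_F^2\big).
\end{equation}

Let $v=(b-b')/|b-b'|$. The tetrahedron satisfies $\sum_w(w^Tv)^2=4/3$, and each term is at most one. So two vertices $w_1,w_2$ have $|w_i^Tv|\ge1/3$. Since $|b|,|b'|\le0.02$, both satisfy
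\[
|r-r'|=\frac{|(b+b'-2w_i)^T(b-b')|}{r+r'}\ge\frac{|b-b'|}4 .
\]
Moreover, $w_1^Tw_2=-1/3$, and each unit vector $(w_i-b)/|w_i-b|$ is within $0.04$ of $w_i$. Hence $|\langle Y_{w_1},Y_{w_2}\rangle_F|\le1/2$, and
\[
\langle Y,Y_{w_1}\rangle_F^2+\langle Y,Y_{w_2}\rangle_F^2\le3/2 .
\]
For one of these two vertices, \eqref{Tw} therefore gives $\norm{\cT_wY}_F\le1-c\,s(b,b')^2$. The other three maps $\cT_w$ are contractions, and averaging completes the proof. $\blacksquare$

\subsection{The Dimensions Add Up}

\begin{prop}[Many windows]\label{many}
Let $M\ge1$ be an integer, and assume $\ell\ge k/2$ if $M\ge2$. There are a gyro signal with $|\omega|\le1$, of duration at most $(2M-1)\ell$, and a linear family of accelerometer signals $a_x$, $x\in\RR^{Md}$, with the following properties.
\begin{enumerate}
\item[(i)] The signals are piecewise constant, with switching times and duration in $(\ell/P)\mathbb Z$. Also $|a_x|\le1$ for $x\in[-1,1]^{Md}$.
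\item[(ii)] The map $S:\RR^{Md}\to\cH$ that sends $x$ to the response of $a_x$ has at least $cMk^3$ singular values that are at least $\Xi^{-C}$.
\end{enumerate}
\end{prop}

The threshold $\Xi^{-C}$ does not depend on $M$. This is what will give a superlinear bound at fixed accuracy.

\paragraph{Proof}
Concatenate $M$ copies of the window of Proposition \ref{window}, separated by independent turns $Z_1,\dots,Z_{M-1}$. On window $j$, let $a_x=\gamma\sum_px_{jp}a_p$, where $\gamma\ge\Xi^{-C}$ is chosen so that (i) holds. Let $a_x=0$ during the turns.

Write $O(b)$ for the rotation across one window and $U_j(b)$ for the orientation at the start of window $j$. Then $U_{j+1}=U_jOZ_j$, and
\[
Sx=\gamma\sum_{j,p}x_{jp}\,U_j\varphi_p .
\]
For $M=1$ there is nothing more to prove, so assume $M\ge2$.

By \eqref{christoffel}, there is a fixed smaller concentric cube $\cB'$ with
$\int_{\cB'}\sum_p|\varphi_p|^2d\mu\ge d/2$. The density of $\mu$ is bounded above on $\cB'$. Let $\Gamma$ be the Gram matrix of the $Md$ functions $U_j\varphi_p$, with integration restricted to $\cB'$. Since the $U_j$ are rotations,
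\begin{equation}\label{trace}
\operatorname{tr}\Gamma\ge Md/2 .
\end{equation}

Introduce the kernel $\cK(b,b')=\sum_p\varphi_p(b)\varphi_p(b')^T$. Orthonormality and \eqref{christoffel} give
\begin{equation}\label{kernel}
\iint_{\cB\times\cB}\norm{\cK}_F^2\,d\mu\,d\mu=d,\qquad\norm{\cK(b,b')}_F\le Cd .
\end{equation}
For $i\le j$, let $\Gamma_{ij}$ be the corresponding $d\times d$ block, and put $U_{ij}=U_i^TU_j$. Expanding the squares of its entries yields
\[
\norm{\Gamma_{ij}}_F^2=\iint_{\cB'\times\cB'}
\big\langle\cK(b,b'),\,U_{ij}(b)\cK(b,b')U_{ij}(b')^T\big\rangle_F\,d\mu\,d\mu .
\]
Now $U_{ij}=OZ_i\cdots OZ_{j-1}$, and $Y\mapsto O(b)YO(b')^T$ is an isometry. By independence and Proposition \ref{gap}, the expectation of the integrand is at most $(1-cs^2)^{j-i}\norm{\cK}_F^2$, where $s=s(b,b')$. Summing the geometric series gives
\[
\EE\norm{\Gamma}_F^2\le CM\iint_{\cB'\times\cB'}\frac{\norm{\cK}_F^2}{s^2}\,d\mu\,d\mu .
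\]
By \eqref{kernel}, the region $|b-b'|\ge1/k$ contributes at most $d$ to the integral. The remaining region contributes at most
\begin{equation}\label{transient}
Cd^2\int_{v\in\RR^3,\ |v|\le1/k}\frac{dv}{k^2|v|^2}\le\frac{Cd^2}{k^3}\le Cd .
\end{equation}
We can therefore fix the turns so that $\norm{\Gamma}_F^2\le CMd$.

Let $n_1$ be the number of eigenvalues of $\Gamma$ that are at least $1/4$. By \eqref{trace} and Cauchy--Schwarz,
\[
Md/2\le Md/4+\sqrt{n_1}\,\norm{\Gamma}_F,
\]
so $n_1\ge cMd$. Finally $S^*S\succeq\gamma^2\Gamma$, which proves (ii). $\blacksquare$

\begin{rem}
The integral \eqref{transient} is the one that makes a three-dimensional random walk transient. Its convergence is the reason why the average total overlap of a window with all the others stays bounded as $M$ grows.
\end{rem}

\section{Lower bounds for arbitrary schemes}\label{sec5}

\subsection{From Singular Values to Memory}

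The next result uses the whole cube of accelerometer signals. Compared with its inscribed ball, this gains a factor of order $\sqrt{n_1}$.

\begin{prop}\label{count}
Let the linear map $S:\RR^{n_0}\to\cH$ have $n_1\ge1$ singular values that are at least $\sigma$. Let $E$ be a map on $[-1,1]^{n_0}$ such that
\begin{equation}\label{fiber}
E(x)=E(x')\quad\Longrightarrow\quad\norm{S(x-x')}_{\cH}\le2\eps' .
\end{equation}
Suppose that $\vartheta:=\sigma\sqrt{n_1}/(5\eps')\ge1$. If $E$ is continuous with values in $\RR^N$, then $N>n_1/2$. If $E$ takes at most $2^H$ values, then $H\ge n_1\log_2\vartheta$.
\end{prop}

\paragraph{Proof}
Let $\Pi$ be the orthogonal projection onto the span of the top $n_1$ right singular vectors. Then $\norm{Sx}_{\cH}\ge\sigma|\Pi x|$ for all $x$.

Suppose that $E$ is continuous and $N\le n_1/2$. Put $q=N+n_0-n_1<n_0$. Identify the $q$-dimensional sphere with the real polynomials $p$ of degree at most $q$ whose coefficient vector has norm one. Each such polynomial is nonzero at $n_0-q$ or more of the points $1,\dots,n_0$. By compactness, there is $\delta_0>0$ such that each satisfies $|p(j)|\ge\delta_0$ at $n_0-q$ or more of these points.

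Let $x(p)_j$ be $p(j)/\delta_0$ clipped to $[-1,1]$. The map $p\mapsto x(p)$ is continuous and odd, and $|x(p)|^2\ge n_0-q\ge n_1/2$. The map
\[
p\longmapsto\big(E(x(p))-E(-x(p)),\ (I-\Pi)x(p)\big)
\]
is continuous and odd, with values in a space of dimension $q$. By the Borsuk--Ulam theorem it has a zero. At that zero, $E(x)=E(-x)$, whereas $\norm{2Sx}_{\cH}\ge\sigma\sqrt{2n_1}>2\eps'$. This contradicts \eqref{fiber}.

For the second claim, represent $\Pi$ by an $n_1\times n_0$ matrix with orthonormal rows. By the volume formula for zonotopes, the projected cube has volume $2^{n_1}$ times the sum of the absolute values of the maximal minors. Their squares sum to one by Cauchy--Binet, so this volume is at least $2^{n_1}$.

By \eqref{fiber}, the projected cube is covered by $2^H$ balls of radius $2\eps'/\sigma$. The unit ball of $\RR^{n_1}$ has volume at most $(2\pi e/n_1)^{n_1/2}\le(5/\sqrt{n_1})^{n_1}$. Comparing volumes gives $2^H\ge\vartheta^{n_1}$. $\blacksquare$

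\subsection{Proof of the Lower Bounds in Proposition \ref{main}}\label{final}

Put $\eps'=\eps(1+L)^{1/4}$. We use only one consequence of accuracy: two records with the same code have final velocities within $2\eps'$ of each other, for every $b$. Below we choose a small absolute constant $\delta\in(0,1)$, and then a large absolute constant $\kappa_0\ge2/\delta$.

\emph{The case $\kappa\ge\kappa_0$.}
Let $k$ be the largest power of two not exceeding $\delta\kappa$. Then $2\le k\le\lambda$ and $k\ge\delta\kappa/2$. Choose
\[
\tfrac12\min(k,L)\le\ell\le\min(k,L),\qquad M=\max\big(1,\lfloor L/(2\ell)\rfloor\big).
\]
Under (b), we have $P\Delta t\le\min(1,L)/2$ once the exponent in (b) is large enough. We then take $\ell$ to be a multiple of $P\Delta t$, so that all switching times lie on the prescribed grid.

We have $(2M-1)\ell\le L$. If $M\ge2$, then $L\ge2\min(k,L)$, so $L>k$ and $\ell\ge k/2$. Proposition \ref{many} therefore applies. Extend its signals by zero up to time $L$, which leaves the responses unchanged. Restricted to these records, the encoder satisfies \eqref{fiber}.

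With $y=\lambda/\kappa\ge1$, we have
\[
\log\Xi\le k\log\big(4\max(1,\lambda/L)\big)\le2ky\le2\delta\lambda .
\]
Fix $\delta$ so small that the threshold in Proposition \ref{many} is at least $\sigma:=e^{-\lambda/8}$. Since $M\ge\max(1,L/(4k))$, the number $n_1\ge cMk^3$ of singular values that are at least $\sigma$ satisfies
\[
n_1\ge c\Psi\qquad\text{and}\qquad n_1\ge c(1+L).
\]
Using $\eps\le1$, we get
\[
\vartheta=\frac{\sigma\sqrt{n_1}}{5\eps'}
\ge c\,e^{-\lambda/8}\,\frac{(1+L)^{1/4}}{\eps}
\ge c\,e^{\lambda/8}\ge e^{\lambda/16}.
\]
The last inequality holds for large $\kappa_0$, because $\lambda\ge\kappa\ge\kappa_0$. Proposition \ref{count} gives $N\ge c\Psi$ and $H\ge c\lambda\Psi$.

\emph{The case $\kappa<\kappa_0$.}
Here $\Psi\le C$. This is clear if $L<\lambda$. If $L\ge\lambda$, it follows from $\lambda=\kappa<\kappa_0$ and $L\le e^\lambda$. So it suffices to prove $N\ge1$ and $H\ge c\lambda$.

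Take $\omega=0$, $b=0$ and $a=xe_1$ with $x\in[-1,1]$. Then $V_L=xLe_1$. We claim that $L/\eps'\ge e^{\lambda/2}$. For $L\ge1$, use $L\ge(1+L)/2$ and $\eps\le1/4$. For $L<1$, use $(L/\eps')^2\ge10/(\sqrt2\,\eps)\ge e^\lambda$. A constant encoder is therefore impossible, and covering this segment of velocities requires $2^H\ge e^{\lambda/2}$. $\blacksquare$

\subsection{Orientation Alone}

At higher accuracy, the same cost arises without an accelerometer.

\begin{prop}
Let $W\ge2$, $L\ge1$ and $0<\eps\le(20L)^{-4}$. The bounds \eqref{law} also hold for schemes that only have to return $R_L$ within $\eps$.
\end{prop}

\paragraph{Proof}
Only the lower bounds need proof. Put $\tilde\eps=2L\sqrt\eps$, so that $\eps\le\tilde\eps\le\eps^{1/4}/10$. The quantities \eqref{psi} associated with $\tilde\eps$ satisfy $\lambda/4\le\tilde\lambda\le\lambda$, and hence $\tilde\Psi\ge\Psi/64$.

Take the family $(\omega,a_x)$ of Section \ref{final} for $(L,\tilde\eps)$, and write $V_x(b)$ for its final velocities. Let $h=\sqrt\eps/L$. Feed the orientation encoder the gyro signals $\omega+ha_x$, which have norm at most $2$. By \eqref{voc} and Proposition \ref{dyson},
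\[
\big\lVert R_L(\omega+ha_x;b)-\big(I+hV_x(b)_\times\big)R_L(\omega;b)\big\rVert
\le h^2L^2/2=\eps/2 .
\]
If $x$ and $x'$ have the same code, it follows that
$|V_x(b)-V_{x'}(b)|\le3\eps/h\le2\tilde\eps$ for every $|b|\le1$. This is the only property used in Section \ref{final}. $\blacksquare$

\section{Conclusion}

The exact fixed-size formulas of \cite{bb} accommodate Earth rotation and accelerometer bias over any duration. With an unknown constant gyro bias, the worst-case memory at fixed accuracy grows as $L\log^2L$ continuously computed numbers, or $L\log^3L$ bits. No choice of group, coordinates or correction formula improves on piecewise Taylor expansion by more than a constant factor.

These are worst-case statements with unoptimized constants, and they do not predict performance on typical trajectories. For comparison, the longest simulation in \cite{bb}, with a bias of $1^\circ/\mathrm s$ over $60\,\mathrm s$, has $L\approx1$. We leave open the sharp size for the orientation alone at fixed accuracy, and for angular rates much smaller than the bias uncertainty.

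\end{document}
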